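# On the Limits of Exact Averaging for "Non-Singularly Perturbed" Control Systems with Variable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitsgory and Shvartsman proved that averaging is exact, for every value of the perturbation parameter $\epsilon$, when a controllable linear system with constant coefficients and unconstrained controls drives a bounded Lipschitz slow equation. We let the coefficients depend smoothly on the slow variable. With one input, their conclusion survives for all such slow equations (continuous in the control) if and only if the Kalman subspaces are constant. For generic single-input coefficients and $m\ge3$ fast variables, we construct a slow equation for which averaging is exact for no $\epsilon$, and the error is of order exactly $\epsilon^{1/(2m-4)}$ as $\epsilon\to0$. No larger order occurs when the averaged velocities are generated by a bounded set of controls and fast states. The positive results and a criterion for failure also cover several inputs, if the Kalman subspaces have constant dimensions.

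**Keywords:** singular perturbations, averaging method, controllability, lower bounds

**AMS Subject Classification:** 34E15, 34C29, 34A60, 93B05

## 1 Introduction and the main results

The subject of this paper is the system

$$\epsilon\frac{dy}{dt}=A(z)y+B(z)u,\qquad y(0)=y_0\in\mathbb R^m,\tag{1}$$

$$\frac{dz}{dt}=g(u,y,z),\qquad z(0)=z_0\in\mathbb R^n.\tag{2}$$

Here $\epsilon>0$, the controls are integrable functions with values in $\mathbb R^k$, and the matrices $A(z)$, $B(z)$ are of class $C^\infty$. The *Kalman subspaces* are $F_0=\{0\}$ and

$$F_j(z):=\operatorname{range}\,[B(z),A(z)B(z),\dots,A(z)^{j-1}B(z)].$$

We assume throughout that their dimensions do not depend on $z$ and that $F_m=\mathbb R^m$. For $k=1$ this just means that every pair $(A(z),B(z))$ is controllable. Let $r$ be the least index with $F_r=\mathbb R^m$.

Call $g$ *admissible* if it is continuous, $M_g:=\sup\|g\|$ is finite, $g$ is locally Lipschitz in $(y,z)$ uniformly in $u$, and

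$$V(z):=\overline{\rm co}\,g(\mathbb R^k,\mathbb R^m,z)$$

is Lipschitz in the Hausdorff metric $d_H$. Call $g$ *globally Lipschitz* if it is continuous, bounded, and Lipschitz in $(y,z)$ uniformly in $u$. Every globally Lipschitz $g$ is admissible.

The averaging method describes the slow motions of a singularly perturbed control system, as $\epsilon\to0$, by a differential inclusion (see [4], [6], [7]). Gaitsgory and Shvartsman [5] found that no passage to the limit is needed when $A$ and $B$ are constant and $g$ is globally Lipschitz (they do not need continuity in $u$). In that case the slow trajectories are dense among the solutions of the inclusion for each $\epsilon>0$.

The asymptotic theory allows the fast equation to depend on $z$, and one might expect the result of [5] to allow this too. Indeed, each system with frozen $z$ can be steered in an arbitrarily short time, during which $z$ hardly moves. We show that this expectation is false for generic single-input coefficients with $m\ge3$, and we identify the property of the coefficients that decides the matter.

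Fix $T>0$. Let $\mathcal Z_T(\epsilon)$ consist of the $z$-components of the solutions of (1)–(2) on $[0,T]$, and let $\mathcal Z_T\supset\mathcal Z_T(\epsilon)$ consist of the solutions of

$$\frac{dz}{dt}\in V(z),\qquad z(0)=z_0.$$

All these functions take values in the ball $Z:=\{\|z-z_0\|\le M_gT\}$. The *averaging error* is

$$E(\epsilon):=\sup_{\bar z\in\mathcal Z_T}\ \inf_{z\in\mathcal Z_T(\epsilon)}\ \max_{t\in[0,T]}\|z(t)-\bar z(t)\|.$$

Averaging is *exact* if $E(\epsilon)=0$, that is, if $\mathcal Z_T(\epsilon)$ is dense in $\mathcal Z_T$.

A *section* of $F_j$ is a smooth function $f$ with $f(z)\in F_j(z)$. For $i\ge j$, we write $\partial F_j\subset F_i$ at $z$ if all directional derivatives $\partial_vf(z)$ of all sections of $F_j$ belong to $F_i(z)$. Define

$$d:=\min\{\,i\ge0\mid \partial F_j\subset F_{j+i}\ \text{ for all } j \text{ and at all } z\,\}.$$

Thus $0\le d\le r-1$, and $d=0$ means that the Kalman subspaces are constant. The condition $d\le1$ has the form of Griffiths transversality in Hodge theory.

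Fix a smooth invertible matrix $K(z)$ whose first $\dim F_j$ columns span $F_j(z)$ for each $j$. It exists because vector bundles over $\mathbb R^n$ are trivial. For $k=1$ we take $K=[B,AB,\dots,A^{m-1}B]$. Put

$$\hat A:=K^{-1}AK,\qquad \hat B:=K^{-1}B,\qquad \Gamma(z,v):=K(z)^{-1}\partial_vK(z).$$

Split vectors and matrices into blocks of sizes $\dim F_j-\dim F_{j-1}$, $j=1,\dots,r$. Then the blocks $\hat B_1$ and $\hat A_{l+1,l}$ are onto, and

$$\hat B_i=0\ \ (i>1),\qquad \hat A_{il}=0\ \ (i>l+1),\qquad \Gamma_{il}=0\ \ (i>l+d).\tag{3}$$

More generally, $\partial F_j\subset F_i$ at $z$ means that $\Gamma_{ab}(z,\cdot)=0$ for $a>i$, $b\le j$. Finally, set

$$\rho(z):=\inf\{\|v\|\mid \hat A_{l+1,l}(z)-\Gamma_{l+1,l}(z,v)\text{ is not onto for some }l<r\}$$

and $\rho_Z:=\inf_Z\rho$. By compactness $\rho_Z>0$, and $\rho_Z=\infty$ if $d=0$.

**Theorem 1.** *Let $g$ be admissible.*

*(a) If $d=0$, averaging is exact for every $\epsilon>0$.*

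*(b) If $d=1$, averaging is exact whenever $\epsilon M_g<\rho_Z$.*

*(c) If $d\ge2$, then $E(\epsilon)\to0$ as $\epsilon\to0$. If, moreover, for some $R$,*

$$V(z)=V_R(z):={\rm co}\{g(u,y,z)\mid \|u\|\le R,\ \|y\|\le R\}\qquad\forall z\in Z,\tag{4}$$

*then $E(\epsilon)\le C\epsilon^{1/(2d-2)}$ with $C$ independent of $\epsilon$.*

Our principal result is a lower bound of the same form.

**Theorem 2.** *Let $j\ge1$, $\kappa\ge2$ and $j+\kappa\le r$. Assume that*

*(i) $\partial F_{j-1}\subset F_j$ in a neighborhood of $z_0$;*

*(ii) there is a row vector $\lambda$ annihilating $F_{j+\kappa-1}(z_0)$ such that every section $f$ of $F_j$ with $f(z_0)\notin F_{j-1}(z_0)$ satisfies $\lambda\,\partial_vf(z_0)\ne0$ for some $v$.*

*Then there are a unit vector $v_1$ and an admissible $g$, independent of $u$ and satisfying (4), with the following property. For every $T>0$, the function $z_0+tv_1$ belongs to $\mathcal Z_T$, and there is $c>0$ such that*

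$$E(\epsilon)\ \ge\inf_{z\in\mathcal Z_T(\epsilon)}\big(T-\langle v_1,z(T)-z_0\rangle\big)\ \ge\ c\min\{\epsilon^{1/(2\kappa-2)},\epsilon^{-1}\}\tag{5}$$

*for all $\epsilon>0$ and all $y_0$. If $F_{j-1}$ is constant, in particular if $j=1$, then $g$ is globally Lipschitz.*

When $k=1$ and (i) holds, condition (ii) says simply that $\partial F_j\not\subset F_{j+\kappa-1}$ at $z_0$. For one input, the sufficient conditions of Theorem 1 turn out to be necessary.

**Theorem 3.** *Let $k=1$.*

*(a) Averaging is exact for all $\epsilon>0$, all globally Lipschitz $g$ and all $(y_0,z_0,T)$ if and only if $d=0$.*

*(b) The following holds if and only if $d\le1$: for every admissible $g$ and every $(y_0,z_0,T)$, averaging is exact for all sufficiently small $\epsilon$.*

*(c) If $d=1$ and $\epsilon M>\rho(z_0)$, then for any $y_0$ and $T$ there is a globally Lipschitz $g$ with $M_g\le M$ and $E(\epsilon)>0$.*

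The three theorems are proved in Section 2.

REMARK I. The failure occurs already for analytic data arbitrarily close, on compact sets, to those of [5]. Consider

$$\begin{gathered}\epsilon\dot y_1=u,\qquad \epsilon\dot y_2=y_1,\qquad \epsilon\dot y_3=y_2-\mu z_1u,\\ \dot z_1=\tanh y_1,\qquad \dot z_2=\frac1{1+y_1^2+(y_2-1)^2+y_3^2},\qquad z(0)=0.\end{gathered}\tag{6}$$

The Kalman matrix has determinant $1$ everywhere, and $g$ is globally Lipschitz. For $\mu=0$, averaging is exact for every $\epsilon$ by [5]. We show in Section 2 that, for each $\mu>0$, it is exact for no $\epsilon$.

REMARK II. A prescribed time dependence of the coefficients is known to change the rank condition [9], and the threshold $\rho$ reflects this effect. For parameters that evolve slowly and autonomously, controllability is related to that of the frozen systems in [2]. Theorem 2 concerns a different effect, which persists however slowly $z$ moves. Fast transfers require large controls and large intermediate states (see [8], [10]). Through $g$, the velocity of $z$ can follow the sign of these states. This creates a drift of one sign, as in the obstructions to small-time local controllability (see, e.g., [1]).

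REMARK III. The exponents in Theorems 1 and 2 agree when Theorem 2 applies with $\kappa=d$. We do not determine the best exponent in the other cases, and we claim no necessary and sufficient condition for $k>1$. The counterexample behind Theorem 3(b) is admissible but need not be globally Lipschitz.

We now turn to optimal control. Given a terminal cost $G$, let $G^*_\epsilon$ and $G^*$ be the infima of $G(z(T))$ over $\mathcal Z_T(\epsilon)$ and $\mathcal Z_T$. For constant coefficients and continuous $G$ they coincide [5].

**Corollary 1.** *Let $r\ge3$. Suppose that, for some row vector $\lambda$ annihilating $F_{r-1}(z_0)$, the $n\times k$ matrix with rows $\lambda\,\frac{\partial B}{\partial z_i}(z_0)$ has rank $k$. Then there are a globally Lipschitz $g$ and a linear $G$ such that $G^*_\epsilon>G^*$ for all $\epsilon>0$ and, with positive constants $c$, $C$,*

$$c\,\epsilon^{1/(2r-4)}\le G^*_\epsilon-G^*\le E(\epsilon)\le C\epsilon^{1/(2r-4)}\qquad\forall\,\epsilon\in(0,1].$$

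*Proof.* Since $B$ has constant rank, every section of $F_1$ has the form $f=Bb$ with $b$ smooth. Then $\lambda\,\partial_vf(z_0)=\lambda\,\partial_vB(z_0)\,b(z_0)$, which is nonzero for some $v$ if $f(z_0)\neq0$. Hence $d=r-1$, and Theorem 2 applies with $j=1$, $\kappa=r-1$. Take $G(z)=-\langle v_1,z\rangle$ and combine (5) with Theorem 1(c). $\square$

For $k=1$ we have $r=m$, and the rank hypothesis of Corollary 1 reads

$$\det[B,AB,\dots,A^{m-2}B,\partial_vB](z_0)\ne0\quad\text{for some }v.$$

This is an open and dense condition on the values and first derivatives of the coefficients at $z_0$, and it is what we mean by *generic*.

Keeping $B$ constant does not remove the obstruction. If $k=1$, $m\ge4$, $B$ is constant, and the determinant is nonzero with $(\partial_vA)B$ in place of $\partial_vB$, then Theorem 2 applies with $j=2$ and $\kappa=d=m-2$. The sharp exponent under (4) is then $1/(2m-6)$.

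## 2 Proofs of the Main Results

Pass to the time $\tau=t/\epsilon$ and the variable $w=K(z)^{-1}y=(w_1,\dots,w_r)$. With $\hat g(u,w,z):=g(u,K(z)w,z)$, the system becomes

$$\frac{dw}{d\tau}=\big[\hat A(z)-\epsilon\Gamma(z,\hat g(u,w,z))\big]w+\hat B(z)u,\qquad \frac{dz}{d\tau}=\epsilon\hat g(u,w,z).\tag{7}$$

This plays the role of the associated system of [5], but $z$ is not frozen.

Call $s>0$ a *transfer time* if, for all $w',w''\in\mathbb R^m$ and $z'\in Z$, there is a continuous control for which the solution of (7) starting at $(w',z')$ satisfies $w(s)=w''$.

**Lemma 1.** *Let $g$ be admissible.*

*(a) If $d\le1$ and $\epsilon M_g<\rho_Z$, then every sufficiently small $s>0$ is a transfer time.*

*(b) If $d\ge2$, there is $C_0$ such that $C_0\epsilon^{1/(d-1)}$ is a transfer time for all sufficiently small $\epsilon$.*

We postpone the proof until the end of the section. The next lemma is a quantitative form of the construction in [5], which alternates steering with constant controls. Put $\beta(R):=\max_{z\in Z}d_H(V(z),V_R(z))$.

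**Lemma 2.** *Let $g$ be admissible. There are a constant $C$ and, for each $R>0$, a constant $C_R$, both independent of $\epsilon$ and $s$, such that*

$$E(\epsilon)\le C\beta(R)+C_R(1+\epsilon)\sqrt s\tag{8}$$

*whenever $s$ is a transfer time and $(1+\epsilon)\sqrt s\le1$.*

*Proof.* Let $\bar z\in\mathcal Z_T$, and let $L$ be a Lipschitz constant of $V$. Put

$$S:=\sqrt s+(n+1)s\le(n+2)\sqrt s,\qquad t_l:=l\epsilon S.$$

Suppose that the control has been chosen up to $t_l$ and that $t_{l+1}\le T$. Write $\Delta_l:=\|z(t_l)-\bar z(t_l)\|$.

By convexity, the mean velocity $\bar v$ of $\bar z$ on $[t_l,t_{l+1}]$ lies within $L(\Delta_l+M_g\epsilon S)$ of $V(z(t_l))$. Choose $v\in V_R(z(t_l))$ with

$$\|v-\bar v\|\le L(\Delta_l+M_g\epsilon S)+\beta(R).$$

By Carathéodory's theorem, $v$ is a convex combination $\sum_{i=0}^n a_i\,\hat g(u^i,w^i,z(t_l))$ with $\|u^i\|\le R$ and $\|w^i\|\le CR$.

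For $i=0,\dots,n$ in turn, steer $w$ to $w^i$ in $\tau$-time $s$, and then apply the constant control $u^i$ for $\tau$-time $a_i\sqrt s$. This is possible because $z$ stays in $Z$, and it takes total $\tau$-time $S$.

While $u^i$ is applied, $\|dw/d\tau\|\le C(1+\epsilon)(\|w\|+R)$. Gronwall's inequality gives $\|w-w^i\|\le C_R(1+\epsilon)\sqrt s$. Also $\|z-z(t_l)\|\le M_g\epsilon S$. The steering phases occupy a fraction at most $(n+1)\sqrt s$ of the interval. Since $\hat g$ is bounded and locally Lipschitz, the mean velocity of $z$ on $[t_l,t_{l+1}]$ is within $C_R(1+\epsilon)\sqrt s$ of $v$. Therefore

$$\Delta_{l+1}\le(1+L\epsilon S)\Delta_l+\epsilon S\big(\beta(R)+C_R(1+\epsilon)\sqrt s\big).$$

As $\Delta_0=0$, it follows that $\Delta_l\le Te^{LT}\big(\beta(R)+C_R(1+\epsilon)\sqrt s\big)$ for $t_l\le T$. Use $u=0$ on the last, incomplete interval. Between the nodes, and on that interval, the distance grows by at most $2M_g\epsilon S$. This proves (8). $\square$

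*Proof of Theorem 1.* The continuous functions $d_H(V(z),V_R(z))$ decrease pointwise to zero as $R\to\infty$. By Dini's theorem, $\beta(R)\to0$.

For (a) and (b), use Lemma 1(a) and let $s\to0$ and then $R\to\infty$ in (8). For (c), Lemma 1(b) gives

$$E(\epsilon)\le C\beta(R)+C_R\,\epsilon^{1/(2d-2)}$$

for small $\epsilon$. Hence $E(\epsilon)\to0$. Under (4), the first term vanishes for some $R$. The bound extends to the remaining $\epsilon$ because $E(\epsilon)\le2M_gT$. $\square$

The lower bounds rest on the following lemma, which shows that no control can keep certain coordinates of $w$ close to a given point for nearly all the time.

Let $j\ge1$, $\kappa\ge2$ and $q:=j+\kappa\le r$, and put $x:=(w_{j+1},\dots,w_r)$. Let $p$ be a constant row vector whose first $q-1$ blocks vanish. By (3), $p\hat A(z)w$ depends only on $z$ and $w_{q-1},\dots,w_r$, so we may write it as $\alpha(z)x$. Along solutions of (7),

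$$\frac{d}{d\tau}(pw)=\alpha(z)x+\epsilon\psi,\qquad \psi:=-p\,\Gamma(z,\hat g(u,w,z))\,w.\tag{9}$$

**Lemma 3.** *Let $g$ be admissible, let $T_0>0$, and let $U$ be a closed ball centered at $z_0$, of radius at least $M_gT_0$, on which $\partial F_{j-1}\subset F_j$. Suppose that, for some $x^*$ and $C_1$, and for all $u$, $w$ and $z\in U$,*

$$\psi\ge0,\qquad \|w_j\|\le C_1(1+\|x\|+\psi),\tag{10}$$

$$\alpha(z)x\ge\tfrac12\quad\text{if}\quad\|x-x^*\|\le\tfrac14.\tag{11}$$

*Then there is $c>0$ such that, for all $\epsilon>0$, all $y_0$ and all controls,*

$$\int_0^{T_0}\min\{1,\|x-x^*\|\}\,dt\ \ge\ c\min\{\epsilon^{1/(2\kappa-2)},\epsilon^{-1}\}.\tag{12}$$

*Proof.* Put $s:=c_0\min\{\epsilon^{1/(\kappa-1)},\epsilon^{-1}\}$, where $c_0\in(0,1)$ will be chosen small. The constants $C$ below do not depend on $c_0$, $\epsilon$, $y_0$ or the control. We work on the $\tau$-interval $[0,T_0/\epsilon]$, where $z\in U$. Call $\tau$ *good* if $\|x(\tau)-x^*\|\le1/4$.

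*Step 1.* We claim that, if $\tau_1$ is good and $0<h:=\tau_2-\tau_1\le s$, then

$$pw(\tau_2)-pw(\tau_1)\ge\tfrac14(\tau_2-\tau_1).\tag{13}$$

Considering $\epsilon\le1$ and $\epsilon\ge1$ separately, we see that

$$h\le c_0,\qquad (1+\epsilon)h\le2c_0,\qquad h^{\kappa-1}+\epsilon h\le2c_0\min\{1,\epsilon\}.\tag{14}$$

For $i>j$, write $w_{\ge i}:=(w_i,\dots,w_r)$ and put

$$D_i:=\max_{[\tau_1,\tau_2]}\|w_{\ge i}(\tau)-w_{\ge i}(\tau_1)\|,\qquad I:=\int_{\tau_1}^{\tau_2}(\|w_j\|+\|x\|)\,d\tau,\qquad \Psi:=\int_{\tau_1}^{\tau_2}\psi\,d\tau\ge0.$$

Because $\partial F_{j-1}\subset F_j$, the blocks $\Gamma_{il}$ with $l<j<i$ vanish on $U$. The corresponding blocks of $\hat A$ vanish as well, and $\hat B_i=0$ for $i>j$. Hence

$$D_{j+1}\le C(1+\epsilon)I.\tag{15}$$

By (10), $I\le C(\Psi+h+hD_{j+1})$. By (14) and (15), the term with $D_{j+1}$ is at most $Cc_0I$. For small $c_0$ it can be absorbed, and we obtain

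$$I\le C(\Psi+h).\tag{16}$$

For $i\ge j+2$, the form (3) of $\hat A$ gives

$$\Big\|\frac{dw_{\ge i}}{d\tau}\Big\|\le C\|w_{\ge i-1}\|+C\epsilon(\|w_j\|+\|x\|).$$

Thus $D_i\le Ch(1+D_{i-1})+C\epsilon I$. Induction, starting from (15), yields

$$D_i\le C\big(h+(h^{i-j-1}+\epsilon)I\big),\qquad j<i\le r.\tag{17}$$

Since $\alpha(z)x$ involves only $w_{\ge q-1}$, condition (11) gives $\alpha(z(\tau))x(\tau)\ge\frac12-CD_{q-1}$ on $[\tau_1,\tau_2]$. Integrate (9), and use (16) and (17) with $i=q-1$:

$$pw(\tau_2)-pw(\tau_1)\ \ge\ \frac h2+\epsilon\Psi-Ch^2-C(h^{\kappa-1}+\epsilon h)(\Psi+h).$$

By (14), the right-hand side is at least $(\frac12-Cc_0)h+(1-Cc_0)\epsilon\Psi$. We fix $c_0$ so small that (13) follows.

*Step 2.* Put $\eta:=\min\{\sqrt s,T_0/\epsilon\}\le1$. Let $W\subset[0,T_0/\epsilon]$ be an interval of length $\eta$. We claim that

$$J:=\int_W\min\{1,\|x-x^*\|\}\,d\tau\ \ge\ \frac{\eta^2}{32(1+\|p\|)}.\tag{18}$$

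This is clear if $J\ge s/4$. Otherwise the times in $W$ that are not good form a set of measure less than some $b<s$. Every subinterval $[\tau+s-b,\tau+s]$ of $W$ then contains a good time. So any two good times in $W$ are joined by a finite increasing sequence of good times with steps at most $s$. By summation, (13) holds for all good $\tau_1<\tau_2$ in $W$.

Let $\delta:=\eta/(16(1+\|p\|))<1/4$. If $\|x-x^*\|\le\delta$ at two times $\tau_1<\tau_2$ in $W$, then (13) gives $\tau_2-\tau_1\le8\|p\|\delta\le\eta/2$, because $pw$ depends only on $x$. Hence $\|x-x^*\|>\delta$ on at least half of $W$, which proves (18).

The interval $[0,T_0/\epsilon]$ contains at least $T_0/(2\epsilon\eta)$ non-overlapping intervals of length $\eta$. Since $dt=\epsilon\,d\tau$, the left-hand side of (12) is at least $T_0\eta/(64(1+\|p\|))$. The definitions of $\eta$ and $s$ now give (12). $\square$

*Proof of Theorem 2.* Put $p:=\lambda K(z_0)$. Its first $q-1$ blocks vanish. We have $\lambda\neq0$ and $\lambda B(z_0)=0$, so controllability forces $\lambda A(z_0)\ne0$. Thus $\alpha(z_0)\ne0$. Normalize $\lambda$ so that $\|\alpha(z_0)\|=1$, and set $x^*:=\alpha(z_0)^T$. Then (11) holds for $z$ near $z_0$.

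Let $\nu$ be the size of the block $w_j$. For $\xi\in\mathbb R^\nu$, let $\iota\xi$ be the vector with $j$-th block $\xi$ and all other blocks zero. Define a linear map $\Lambda:\mathbb R^\nu\to\mathbb R^n$ by

$$\langle\Lambda\xi,v\rangle=p\,\Gamma(z_0,v)\,\iota\xi.$$

Condition (ii), applied to the sections $K(z)\iota\xi$, shows that $\Lambda$ is injective. Choose an orthonormal basis $v_1,\dots,v_\nu$ of its range, and define $\chi\in\mathbb R^\nu$ by

$$\chi_a:=-p\,\Gamma(z,v_a)\,w,\qquad a=1,\dots,\nu.$$

By (i), for $z$ near $z_0$ the vector $\chi$ does not depend on $w_1,\dots,w_{j-1}$. At $z_0$, the linear map $(w_j,x)\mapsto(\chi,x)$ is invertible. Fix a closed ball $U$ centered at $z_0$ on which this invertibility, (i) and (11) all hold. For $z\in U$ we can write $(\chi,x)=P(z)y$, where $P(z)$ is smooth, is onto, and has kernel $F_{j-1}(z)$.

Let $\pi$ be the nearest-point projection onto $U$, and let $e:=(1,0,\dots,0)\in\mathbb R^\nu$. Define

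$$\gamma(\chi,x):=\frac{\chi}{2\max\{1,\|\chi\|,\|x\|\}}+\frac12\big(1-\|\chi-2e\|-\|x-x^*\|\big)_+\,e,$$

$$g(y,z):=\sum_{a=1}^\nu\gamma_a\big(P(\pi z)y\big)\,v_a.$$

The function $g$ is locally Lipschitz, and $M_g\le1$. The second term of $\gamma$ has compact support. Outside this support, $\gamma$ takes values in the ball of radius $1/2$, and each of them is also attained with $\|\chi\|\le1$, $x=0$. So $\gamma$ attains all its values on a compact set. Since $P$ has a bounded right inverse on $U$, the set $V(z)$ is constant and (4) holds. In particular, $g$ is admissible. Also $\gamma(2e,x^*)=e$, so $z_0+tv_1\in\mathcal Z_T$.

Suppose that $F_{j-1}$ is constant. Then $P(z)=Q(z)P(z_0)$ with $Q$ smooth and invertible on $U$, and so $\|\partial_vP(z)y\|\le C\|v\|\,\|P(z)y\|$. The local Lipschitz constant of $\gamma$ at a point $\zeta$ is at most $C/(1+\|\zeta\|)$. These two bounds show that $g$ is globally Lipschitz in this case.

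We check (10). For $z\in U$, linearity of $\Gamma$ in $v$ gives $\psi=\langle\gamma,\chi\rangle$. On the support of the second term of $\gamma$ we have $\chi_1\ge1$. Therefore

$$\psi\ge\frac{\|\chi\|^2}{2\max\{1,\|\chi\|,\|x\|\}}\ge0,$$

and hence $\|\chi\|\le1+\|x\|+2\psi$. Since $\|w_j\|\le C(\|\chi\|+\|x\|)$ on $U$, condition (10) holds.

Finally, for all $(\chi,x)$,

$$1-\gamma_1(\chi,x)\ge\tfrac12\min\{1,\|x-x^*\|\}\ge0.$$

Let $T_0$ be the smaller of $T$ and the radius of $U$. Every solution satisfies

$$T-\langle v_1,z(T)-z_0\rangle=\int_0^T(1-\gamma_1)\,dt\ \ge\ \frac12\int_0^{T_0}\min\{1,\|x-x^*\|\}\,dt.$$

Lemma 3 now gives (5). $\square$

*Proof of the claim in Remark I.* For system (6), $w=(y_1,y_2,y_3+\mu z_1y_1)$ and

$$\frac{dw_3}{d\tau}=w_2+\epsilon\mu\,w_1\tanh w_1.$$

Since $w_1\tanh w_1\ge\max\{0,|w_1|-1\}$, Lemma 3 applies with $j=1$, $\kappa=2$, $p=(0,0,1)$, $x^*=(1,0)$ and $T_0=T$.

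Put $a:=\|y-(0,1,0)\|$. Then $\|x-x^*\|\le(1+\mu T)a$ and $1-\dot z_2\ge\frac12\min\{1,a\}^2$. By (12) and the Cauchy–Schwarz inequality, every solution satisfies $T-z_2(T)\ge c\min\{\epsilon,\epsilon^{-2}\}$. On the other hand, the function $(0,t)$ belongs to $\mathcal Z_T$. $\square$

*Proof of Theorem 3.* Sufficiency in (a) and (b) follows from Theorem 1.

For necessity in (b), let $d\ge2$. Take the least $j$ for which $\partial F_j\subset F_{j+1}$ fails at some point $z_0$. Theorem 2 with $\kappa=2$ gives an admissible $g$ with $E(\epsilon)>0$ for all $\epsilon$.

The remaining claims use one more construction. All blocks are now scalars, and $\hat A_{l+1,l}=1$. Suppose that, for some $j<m$ and some unit vector $v$,

$$\partial F_{j-1}\subset F_j\ \text{ and }\ \partial F_j\subset F_{j+1}\ \text{ everywhere},\qquad \epsilon M\,\Gamma_{j+1,j}(z_0,v)>1.\tag{19}$$

Let $\bar y$ be the last column of $K(z_0)$. Choose a closed ball $U$ centered at $z_0$ on which the inequality in (19) persists and the last coordinate of $K(z)^{-1}\bar y$ is at least $1/2$. With $\pi$ the projection onto $U$ and $R$ a large number, put

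$$g(y,z):=\frac{\min\{1,\|y-R\bar y\|\}}{\epsilon\,\Gamma_{j+1,j}(\pi z,v)}\;v.$$

This function is globally Lipschitz, $M_g\le M$, and $0\in V(z)$. So the constant function $z_0$ belongs to $\mathcal Z_T$.

Choose $T_0\in(0,T]$ with $MT_0$ at most the radius of $U$. As long as $t\le T_0$ and $\|y-R\bar y\|\ge1$, the entry $(j+1,j)$ of the matrix in (7) is zero. By (19), all its entries $(i,l)$ with $l\le j<i$ are then zero. Consequently $x=(w_{j+1},\dots,w_m)$ satisfies $\|dx/d\tau\|\le C\|x\|$. Thus $\|x\|\le C_2$ initially and throughout this period, with $C_2$ independent of $R$ and of the control.

For large $R$, the conditions $\|y-R\bar y\|\le1$ and $z\in U$ imply $w_m>C_2$. Hence no trajectory meets the ball $\|y-R\bar y\|\le1$ for $t\le T_0$. On $[0,T_0]$, every slow trajectory therefore moves in the direction $v$ with speed bounded away from zero. This gives $E(\epsilon)>0$.

If $d=1$ and $\epsilon M>\rho(z_0)$, then (19) holds for some $j$ and $v$. This proves (c).

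For necessity in (a), let $d\ge1$ and let $j$ be the least index with $F_j$ nonconstant. If $\partial F_j\subset F_{j+1}$ fails somewhere, Theorem 2 supplies a globally Lipschitz counterexample. Otherwise $\Gamma_{j+1,j}(z_0,v)>0$ for some $z_0$ and unit vector $v$, and (19) holds for large $M$. $\square$

*Proof of Lemma 1.* We combine a rescaling with the fixed point approach to controllability of quasi-linear systems, which goes back to [3].

Let $N(z,v)$ be obtained from $\hat A(z)-\Gamma(z,v)$ by keeping the blocks $(l+1,l)$ and replacing all others by zero. Put $a:=\epsilon M_g$ in case (a) and $a:=0$ in case (b). For $z\in Z$ and $\|v\|\le a$, all the retained blocks are onto.

*Step 1.* There is $\sigma>0$ with the following property. Let $z'\in Z$, and let $v$, $H$, $Y$ be measurable functions on $[0,1]$ with $\|v(\theta)\|\le a$ and

$$\|H(\theta)-N(z',v(\theta))\|+\|Y(\theta)-\hat B(z')\|\le\sigma.\tag{20}$$

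Then every solution of $d\varphi/d\theta=-H^T\varphi$ satisfies

$$\int_0^1\|Y^T\varphi\|^2\,d\theta\ge\sigma\|\varphi(1)\|^2.\tag{21}$$

If not, take counterexamples with $\sigma\to0$ and $\|\varphi(1)\|=1$. Along a subsequence, the points $z'$ converge, the functions $v$ converge weakly* in $L^\infty$, and the functions $\varphi$ converge uniformly. Since $N$ is affine in $v$, the limits satisfy

$$\frac{d\varphi}{d\theta}=-N(z',v(\theta))^T\varphi,\qquad \hat B(z')^T\varphi\equiv0,\qquad\|\varphi(1)\|=1,\qquad\|v(\theta)\|\le a.$$

As $\hat B_1$ is onto, $\varphi_1\equiv0$. If $\varphi_l\equiv0$ with $l<r$, then $N_{l+1,l}^T\varphi_{l+1}=0$ almost everywhere, and so $\varphi_{l+1}\equiv0$. Thus $\varphi\equiv0$, a contradiction.

*Step 2.* For $s\le1$, substitute $\tau=s\theta$ and $w_i=s^iX_i$ in (7). We obtain

$$\frac{dX}{d\theta}=HX+\hat B(z)u,\qquad\frac{dz}{d\theta}=\epsilon s\hat g,\qquad H_{il}=s^{1+l-i}\big(\hat A_{il}(z)-\epsilon\Gamma_{il}(z,\hat g)\big).\tag{22}$$

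Fix $z'\in Z$. Let $\mathcal C$ be the set of continuous triples $(u,X,z)$ on $[0,1]$ such that $z(0)=z'$ and $z$ is Lipschitz with constant $\epsilon sM_g$. This set is convex and closed in the uniform norm. Each of its elements determines $H(\theta)$ by (22) and $Y(\theta):=\hat B(z(\theta))$.

In case (a), $\epsilon$ is fixed and the blocks $H_{il}$ with $i>l+1$ vanish. With $v=\epsilon\hat g$, the left-hand side of (20) is $O(s)$, uniformly in $z'$ and on $\mathcal C$. So (20) holds for small $s$.

In case (b), take $v=0$ and $\epsilon\le1$. By (3), the left-hand side of (20) is at most $C(s+\epsilon+\epsilon s^{1-d})$. For $s=C_0\epsilon^{1/(d-1)}$ we have $\epsilon s^{1-d}=C_0^{1-d}$. So (20) holds if $C_0$ is chosen large and then $\epsilon$ is small.

*Step 3.* Let $X'$, $X''$ correspond to $w'$, $w''$. Given an element of $\mathcal C$, let $\Phi$ be the transition matrix of $H$. By (21),

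$$\mathcal W:=\int_0^1\Phi(1,\theta)Y(\theta)Y(\theta)^T\Phi(1,\theta)^T\,d\theta\ \ge\ \sigma\,{\rm Id}.$$

Define

$$\tilde u(\theta):=Y(\theta)^T\Phi(1,\theta)^T\mathcal W^{-1}\big(X''-\Phi(1,0)X'\big).$$

The solution of $d\tilde X/d\theta=H\tilde X+Y\tilde u$ with $\tilde X(0)=X'$ satisfies $\tilde X(1)=X''$. Put $\tilde z(\theta):=z'+\epsilon s\int_0^\theta\hat g$, where $\hat g$ is evaluated along the given triple.

The map $(u,X,z)\mapsto(\tilde u,\tilde X,\tilde z)$ sends $\mathcal C$ into itself. It is continuous because $g$ is continuous. The matrices $H$ and $\mathcal W^{-1}$ are uniformly bounded, and the functions $Y$ are uniformly bounded and uniformly Lipschitz. Hence the image is bounded and uniformly Lipschitz, and so relatively compact.

By Schauder's theorem the map has a fixed point. This is a solution of (22), with a continuous control, that joins $X'$ to $X''$. Therefore $s$ is a transfer time. $\square$

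## References

[1] Beauchard, K., Marbach, F.: Quadratic obstructions to small-time local controllability for scalar-input systems. J. Differential Equations **264**, 3704–3774 (2018)

[2] Colonius, F., Fabbri, R.: Controllability for systems with slowly varying parameters. ESAIM Control Optim. Calc. Var. **9**, 207–216 (2003)

[3] Davison, E.J., Kunze, E.G.: Some sufficient conditions for the global and local controllability of nonlinear time-varying systems. SIAM J. Control **8**, 489–497 (1970)

[4] Gaitsgory, V.: Suboptimization of singularly perturbed control systems. SIAM J. Control Optim. **30**(5) (1992)

[5] Gaitsgory, V., Shvartsman, I.: On averaging of a class of "non-singularly perturbed" control systems. arXiv:2309.02652 (2023)

[6] Grammel, G.: Averaging of singularly perturbed systems. Nonlinear Analysis **28**, 1851–1865 (1997)

[7] Quincampoix, M., Watbled, F.: Averaging method for discontinuous Mayer's problem of singularly perturbed control systems. Nonlinear Analysis **54**, 819–837 (2003)

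[8] Seidman, T.I.: How violent are fast controls? Math. Control Signals Systems **1**, 89–95 (1988)

[9] Silverman, L.M., Meadows, H.E.: Controllability and observability in time-variable linear systems. SIAM J. Control **5**, 64–73 (1967)

[10] Sussmann, H.J., Kokotović, P.V.: The peaking phenomenon and the global stabilization of nonlinear systems. IEEE Trans. Automat. Control **36**, 424–440 (1991)
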